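# SOLVING SUFFICIENT WEIGHTED COMPLEMENTARITY PROBLEMS WITH A DATA-INDEPENDENT NUMBER OF LINEAR PROGRAMS AND NEWTON STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sufficient linear weighted complementarity problem with $n$ pairs of variables, handicap at most $\kappa$, and an arbitrary weight vector $w\ge0$. We give an algorithm that decides solvability and, for a solvable problem, finds a feasible point with $|x_is_i-w_i|\le\varepsilon w_i$ for every $i$. It solves $\mathrm{poly}(n)\log\log(4/\varepsilon)$ linear programs and takes $(1+\kappa)\log(2+\kappa)\,\mathrm{poly}(n)\log\log(4/\varepsilon)$ Newton steps. These bounds do not otherwise depend on the matrices, the right-hand side or the weights. Neither a starting point nor strict feasibility is assumed. Arithmetic operations and square roots accurate to a factor of two have unit cost. If the limit of a quadratically convergent Newton iteration is also available as an operation, an exact solution is found in a number of steps polynomial in $n$ and $\kappa$.

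**Key words.** weighted complementarity, sufficient matrix, interior-point, arithmetic complexity

**AMS subject classifications.** 90C33, 90C51, 90C60

## 1. Introduction

The weighted complementarity problem (wCP) was introduced by Potra [17] as a framework for computing equilibria. Its monotone linear case contains the Fisher market, the weighted analytic center, and Anstreicher's problem of linear programming with weighted centering [4]. In [18] Potra extended the theory to sufficient problems and gave a corrector-predictor method. From a strictly feasible point $[x^0;s^0]$, it reaches $\|xs-w\|_2\le\varepsilon$ in
$$O\left((1+\kappa)\frac{\chi}{\min x^0s^0}\log\frac{\chi}{\varepsilon}\right),\qquad \chi=\frac{x^{0\,T}s^0}{n}+\|x^0s^0-w\|_2,$$
iterations, where $\kappa$ is the handicap. This bound can be arbitrarily large for fixed $n$, $\kappa$ and $\varepsilon$. Moreover, the error is absolute, so a small weight is resolved only when $\varepsilon$ is smaller still.

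For $w=0$, the dependence on the handicap has recently been improved by E.-Nagy and Végh [10] and by Ma, Végh and Vladu [15]. Their bounds still contain the length of the input or the logarithm of the gap reduction. This is unavoidable for standard path-following, even in linear programming [2].

Bounds free of some or all of the data have mostly required special structure. Those of Tardos [20] and Vavasis and Ye [22] for linear programming depend on the constraint matrix, as does the extension to separable convex quadratic programming in [8]. Strongly polynomial algorithms are known for linear Fisher markets [16, 23], for combinatorial Eisenberg–Gale markets with two agents [6], and for linear programs with two nonzeros per column [9]. The recent preprint [24] gives one for general linear programming. We know of no published bound of this kind for the general linear wCP, even in the monotone case.

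We show that, for bounded handicap, the whole class reduces to linear programming in a number of operations depending only on $n$ and $\varepsilon$ (Theorem 4.1). The computed point solves exactly the problem in which each weight is changed by a factor in $[1-\varepsilon,1+\varepsilon]$. In particular, zero weights are met exactly. The reduction does not use [24]. Combined with [24], it bounds the total number of operations for rational data (Corollary 4.2). With one additional operation we obtain exact solutions (Theorem 4.3). For Fisher markets with transaction costs, that operation is the extraction of a root of a univariate polynomial.

The algorithm inserts the weights in decreasing order, replacing the hyperbolas $x_is_i=w_i$ already treated by tangent lines. Long distances are covered by iterations in which the *logarithm* of some quantity changes geometrically. These quantities are always algebraic functions of the data with short descriptions. The logarithms of such functions can have only polynomially many orders of magnitude, which bounds the number of iterations.

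Several ingredients are borrowed. The short steps are a form of target-following [12], and the generalized Newton step is Josephy's [13]. The use of central points as coordinatewise bounds follows [22, 3]. Our count of orders of magnitude is a quantitative version of Abhyankar's inequality for valuations [1]. It plays the role that Goemans's lemma plays in Radzik's analysis of the discrete Newton method [19].

**Conventions.** Products, inequalities, maxima and minima of vectors are componentwise, and $e$ is the vector of ones. We write $t^\pm=\max(\pm t,0)$. For $\xi=[x;s]\in\mathbb R^{2n}$, the coordinates $x_i$ and $s_i$ form the $i$th *pair*, and $j'$ denotes the partner of coordinate $j$. We put
$$g(\xi)=x^Ts,\qquad \langle\xi,\zeta\rangle=\sum_{j=1}^{2n}\xi_j\zeta_{j'}.$$

An *operation* is an arithmetic operation, a comparison, or a *rough square root*, which returns a number in $[\sqrt t,2\sqrt t]$ for $t>0$. This number may be a power of two, so rational data produce only rational numbers. We do not bound the bit length of intermediate results. Every linear program (LP) below has $O(n)$ variables and constraints. Solving it means finding an optimal vertex or detecting infeasibility or unboundedness.

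## 2. Weighted linear complementarity problems

Gaussian elimination reduces the mixed problem of [18, §2] to the horizontal form
$$xs=w,\qquad Qx+Rs=a,\qquad x,s\ge0, \tag{2.1}$$
where $Q,R\in\mathbb R^{n\times n}$.

### 2.1. Sufficiency

A *$P_*(\kappa)$ flat of order $n$* is an $n$-dimensional affine subspace $\mathcal A\subset\mathbb R^{2n}$ whose direction space $\mathcal L$ satisfies
$$\sum_i(u_iv_i)^-\le(1+4\kappa)\sum_i(u_iv_i)^+\qquad\text{for all }[u;v]\in\mathcal L. \tag{2.2}$$
We write $\mathcal F=\mathcal A\cap\mathbb R^{2n}_+$, and call $\mathcal A$ *strictly feasible* if it contains a positive point. Throughout,
$$\gamma=1+2\kappa,\qquad K=64n(1+\kappa).$$
Thus (2.2) says that $\|uv\|_1\le2\gamma\sum_i(u_iv_i)^+$.

For $\bar x,\bar s>0$, the map $[u;v]\mapsto\bar su+\bar xv$ is injective on any subspace satisfying (2.2). Indeed, a vector in its kernel has $uv\le0$, hence $uv=0$, hence $u=v=0$. Consequently, if $\operatorname{Ker}[Q,R]$ satisfies (2.2), then $Qx+Rs=a$ defines a $P_*(\kappa)$ flat, and the map is a bijection from $\mathcal L$ onto $\mathbb R^n$.

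We use two known facts.

**(F1)** An $n$-dimensional subspace $\mathcal L$ satisfies (2.2) for some $\kappa$ if and only if it is sufficient [14, 11, 21], [18, §2.2]. Sufficiency means that $[u;v]\in\mathcal L$, $uv\le0$ imply $uv=0$ (column sufficiency), and that $[p;q]\in\mathcal L^\perp$, $pq\ge0$ imply $pq=0$ (row sufficiency). By the symmetry of this definition, $\{[p;-q]:[p;q]\in\mathcal L^\perp\}$ then also satisfies (2.2) for some constant.

**(F2)** On a strictly feasible $P_*(\kappa)$ flat, the equation $xs=\omega$ has a solution in $\mathcal F$ for every $\omega\ge0$. For $\omega>0$ the solution is unique, and we denote it by $\xi(\omega)$ [18, Theorems 2.2 and 2.4].

LEMMA 2.1. *Let $\xi,\tilde\xi\in\mathcal F$, $\omega=xs$ and $\tilde\omega=\tilde x\tilde s$. Then*

*(a) $\langle\xi,\tilde\xi\rangle\le(1+4\kappa)(g(\xi)+g(\tilde\xi))$;*

*(b) $x_i\tilde s_i+\tilde x_is_i\le\omega_i+\tilde\omega_i+(1+4\kappa)\|\omega-\tilde\omega\|_1$ for every $i$.*

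*Proof.* Put $[u;v]=\xi-\tilde\xi$. On any pair where both points are nonnegative,
$$u_iv_i=\omega_i+\tilde\omega_i-(x_i\tilde s_i+\tilde x_is_i)\le\left(\sqrt{\omega_i}-\sqrt{\tilde\omega_i}\right)^2. \tag{2.3}$$
Hence $\sum_i(u_iv_i)^+\le\|\omega-\tilde\omega\|_1\le g(\xi)+g(\tilde\xi)$. Both claims follow from (2.2) and the identity in (2.3). ∎

### 2.2. Minors and tangent flats

Let $J$ contain at most one coordinate from each pair, and let $J'$ be the set of partners. The *minor* $\mathcal A/J$ is the projection of $\{\xi\in\mathcal A:\xi_J=0\}$ onto the pairs that do not meet $J$.

LEMMA 2.2. *A nonempty minor of a $P_*(\kappa)$ flat is a $P_*(\kappa)$ flat of order $n-|J|$.*

*Proof.* Its direction space $\mathcal L_1$ inherits (2.2), since the products on the removed pairs vanish. Thus $\dim\mathcal L_1\le n-|J|$. The space $\mathcal L_1^\perp$ is the projection of $\{\eta\in\mathcal L^\perp:\eta_{J'}=0\}$. By row sufficiency it contains no nonzero vector $[p;p]$, so its dimension is also at most $n-|J|$. The two dimensions add up to $2(n-|J|)$. ∎

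PROPOSITION 2.3. *A sufficient problem (2.1) is solvable if and only if some feasible point has $x_is_i>0$ whenever $w_i>0$. With $O(n)$ LPs one can test this condition and reduce a solvable problem to one on a strictly feasible minor.*

*Proof.* Necessity is clear. Using LPs, test whether $\mathcal F\neq\emptyset$ and find the set $J$ of coordinates that vanish on all of $\mathcal F$. This decides the condition. Suppose that it holds.

By LP duality there is $\eta\in\mathcal L^\perp$, $\eta\ge0$, with support $J$. By row sufficiency, $J$ contains no complete pair. The minor $\mathcal A/J$ is strictly feasible, and all removed pairs have zero weight.

We claim that for each $j\in J$ there is a nonnegative $\delta\in\mathcal L$, supported in $J'$, with $\delta_{j'}>0$. Otherwise Farkas' lemma gives $\tilde\eta\in\mathcal L^\perp$ with $\tilde\eta_{J'}\ge0$ and $\tilde\eta_{j'}>0$. Consider $\tilde\eta+t\eta$ as $t\to\infty$. Its products on pairs not meeting $J$ are constant. Its other products are eventually nonnegative, and the one containing $j$ tends to infinity. This contradicts the last statement of (F1).

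By adding such vectors $\delta$, every nonnegative point of $\mathcal A/J$ can be lifted to $\mathcal F$. One LP finds a lift. Solvability follows from (F2). ∎

Next let $H$ be a set of pairs, and let $\bar x_i,\bar s_i>0$ and $b_i\in\mathbb R$ be given for $i\in H$. The corresponding *tangent flat* is the projection of
$$\{\xi\in\mathcal A:\ \bar s_ix_i+\bar x_is_i=b_i,\ i\in H\} \tag{2.4}$$
onto the pairs outside $H$.

LEMMA 2.4. *Let $\mathcal A$ be a strictly feasible $P_*(\kappa)$ flat. The projection is injective on (2.4), and the tangent flat is a strictly feasible $P_*(\kappa)$ flat of order $n-|H|$.*

*Proof.* By the bijection in §2.1, the set (2.4) has dimension $n-|H|$. Its directions satisfy $u_iv_i=-(\bar s_i/\bar x_i)u_i^2\le0$ on $H$, so their projections satisfy (2.2). A direction that vanishes outside $H$ has $uv\le0$, and is therefore zero.

For strict feasibility it suffices to show that $[u;v]\mapsto(\bar s_iu_i+\bar x_iv_i)_{i\in H}$ maps the cone $\{\delta\in\mathcal L:\delta\ge0\text{ outside }H\}$ onto $\mathbb R^H$. If it does not, Farkas' lemma gives $\lambda\ne0$ and $[p;q]\in\mathcal L^\perp$, nonnegative outside $H$, with $(p_i,q_i)=\lambda_i(\bar s_i,\bar x_i)$ on $H$. Then $0\ne pq\ge0$, contrary to row sufficiency. ∎

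We identify points of a tangent flat with their lifts to (2.4).

### 2.3. Newton steps

Let $\mathcal A$ be strictly feasible. Let $\omega\ge0$ have nonempty support $H$ and smallest positive entry $\omega_{\min}$. For $\xi\in\mathcal F$ define
$$\Psi=\sum_{i\in H}\frac{(x_is_i-\omega_i)^2}{\omega_i}+2\sum_{i\notin H}x_is_i,\qquad \sigma(\xi,\omega)=\gamma\sqrt{\Psi/\omega_{\min}}.$$
Then $|x_is_i-\omega_i|\le\sigma\omega_i$ on $H$. We say that $\xi$ is *close to* $\omega$ if $\sigma\le1/4$.

When $\sigma\le1/2$, a *generalized Newton step* toward $\omega$ produces $\xi^+\in\mathcal A$ with
$$s_ix_i^++x_is_i^+=\omega_i+x_is_i\quad(i\in H),\qquad x_i^+,s_i^+\ge0,\quad x_i^+s_i^+=0\quad(i\notin H).$$
This is a problem with zero weights on a tangent flat, so it is solvable by Lemma 2.4 and (F2). If $\omega>0$ it is a linear system, and only in that case do we call it a *Newton step*.

LEMMA 2.5. *If $\sigma(\xi,\omega)\le1/2$, then $\xi^+\in\mathcal F$ and $\sigma(\xi^+,\omega)\le\sigma(\xi,\omega)^2$.*

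*Proof.* Put $[u;v]=\xi^+-\xi$. On $H$ we have $s_iu_i+x_iv_i=\omega_i-x_is_i$, so
$$u_iv_i\le\frac{(\omega_i-x_is_i)^2}{4x_is_i}\le\frac{(\omega_i-x_is_i)^2}{2\omega_i}.$$
Outside $H$, (2.3) gives $u_iv_i\le x_is_i$. Therefore $\|uv\|_1\le\gamma\Psi\le\omega_{\min}/4$.

For $i\in H$ and $0\le\theta\le1$,
$$(x_i+\theta u_i)(s_i+\theta v_i)=(1-\theta)x_is_i+\theta\omega_i+\theta^2u_iv_i>0.$$
Hence $\xi^+\in\mathcal F$. Its residual on $H$ is $uv$, so $\Psi^+\le\gamma^2\Psi^2/\omega_{\min}$. ∎

LEMMA 2.6. *For $t$ between $t_0>0$ and $t_1>0$, let $\omega(t)\ge te/2$ have $1$-Lipschitz components. From a point close to $\omega(t_0)$, a point close to $\omega(t_1)$ is reached in $O((1+\kappa)\sqrt n\,(1+|\log(t_1/t_0)|))$ Newton steps.*

*Proof.* Put $\theta=1/(8\gamma\lceil\sqrt n\rceil)$, and change $t$ by at most $\theta t/2$ at a time. The new target $\tilde\omega$ satisfies $|\tilde\omega-\omega|\le\theta\omega_{\min}e$. By the triangle inequality,
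$$\sigma(\xi,\tilde\omega)\le\frac{\sigma(\xi,\omega)+\gamma\sqrt n\,\theta}{1-\theta}\le\frac37.$$
One Newton step restores closeness. ∎

We also need a consequence of Lemma 2.1(a):
$$z\text{ close to }\mu e,\quad\zeta\in\mathcal F,\quad g(\zeta)\le3n\mu\quad\Longrightarrow\quad\zeta\le Kz. \tag{2.5}$$
Indeed, $\zeta_jz_{j'}\le(1+4\kappa)17n\mu/4$, while $z_jz_{j'}\ge3\mu/4$.

### 2.4. Orders of magnitude

Let $D\in\mathbb R^N$. A number is *$k$-regular over $D$* if it is a coordinate of a solution $z\in\mathbb R^k$ of $k$ equations $F(D,z)=0$ at which $\partial F/\partial z$ is nonsingular. The components of $F$ must be polynomials of degree at most $4$, with integer coefficients of absolute value at most $2$.

LEMMA 2.7. *Let $N,k\ge2$, and let $t_1,\dots,t_q>0$ be $k$-regular over the same $D\in\mathbb R^N$. Suppose that*
$$\ell_1\ge2,\qquad \ell_{i+1}\ge\tfrac43\ell_i,\qquad \ell_i/2\le\log t_i\le2\ell_i.$$
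*Then $q=O(N^2k\log(Nk))$, with an absolute constant.*

*Proof.* Choose any $N+1$ of the numbers, say $T_0,\dots,T_N$, together with their defining systems. Let $\Sigma\subset\mathbb R^{N+1}$ be the set of all tuples obtained from nonsingular solutions of these systems as $D$ ranges over $\mathbb R^N$. By the implicit function theorem, $\Sigma$ is a projection of an $N$-dimensional manifold. It therefore has empty interior.

The set $\Sigma$ is defined by an existential formula with $O(Nk)$ quantified variables. Its polynomials, including the Jacobian determinants, have degree $O(k)$ and coefficients of $O(k\log(Nk))$ bits.

We apply quantifier elimination [5, Theorem 14.16]. For one block of $h$ quantified variables, $f$ free variables, degree $d\ge2$ and bit size $\tau$, it gives an equivalent quantifier-free formula of degree $d^{O(h)}$ and bit size $\tau d^{O(hf)}$. Thus $\Sigma$ is described by sign conditions on integer polynomials of degree at most $E$, each with coefficients of total absolute value less than $\exp G$, where
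$$E=k^{O(Nk)},\qquad G=(Nk)^{O(N^2k)}.$$
Since $\Sigma$ has empty interior, some nonzero polynomial in this description vanishes at $(T_0,\dots,T_N)$.

Suppose that $\log T_0\ge G$ and $\log T_{i+1}\ge4E\log T_i$ for all $i$. Order the monomials of that polynomial lexicographically, beginning with the exponent of $T_N$. The logarithm of the ratio of the leading monomial to any other is at least
$$\log T_i-E\sum_{l<i}\log T_l\ \ge\ \log T_0\ \ge\ G$$
for some $i$. The leading term then exceeds all the other terms together, a contradiction.

Our sequence therefore has no subsequence with this growth. But it reaches $\log t_i\ge G$ after $O(\log G)$ terms, and every further $O(\log E)$ terms multiply $\log t_i$ by at least $4E$. Hence $q=O(\log G+N\log E)$. ∎

Below, $N=O(n^2)$ and $k=O(n)$, and we simply say *regular*. We denote the resulting bound by
$$\Theta=O(n^5\log(2n)).$$

Regularity is checked by concatenating systems, which gives a block triangular Jacobian. A vertex of a polyhedron solves a nonsingular square subsystem of its constraints. For $\omega>0$, the point $\xi(\omega)$ is a nonsingular solution of $Qx+Rs=a$, $xs=\omega$. An inner product, a quotient, or the square root of a positive number adds one equation.

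## 3. Two algorithms for uniform weights

In this section $\mathcal A$ is a strictly feasible $P_*(\kappa)$ flat, given by $(Q,R,a)$.

### 3.1. Returning to the central path

The next result allows us to leave the central path for an arbitrary feasible point, even a vertex, and come back.

THEOREM 3.1. *Given $\mu>0$ and $\xi\in\mathcal F$ with $g(\xi)\le\mu$, a point close to $\mu e$ can be computed with $O(n\Theta)$ LPs and $O((1+\kappa)\sqrt n\log K)$ Newton steps.*

*Proof.* Let $c=\xi(\mu e)$, a point used only in the analysis, and put
$$\mathcal C=\{(\zeta,\tau)\ge0:[Q,R]\zeta=\tau a\}.$$
Call $(\zeta,\tau)\in\mathcal C$ *admissible* if
$$\tau\le1,\qquad\langle\xi,\zeta\rangle\le\mu,\qquad g(\zeta)\le\mu.$$
In that case $(1-\tau)\xi+\zeta$ belongs to $\mathcal F$, lies between $\zeta$ and $\xi+\zeta$, and has gap at most $3\mu$. By (2.5), $\zeta\le Kc$.

Thus every element of $\mathcal C$ with $\zeta\ne0$ has a largest admissible multiple. The multiplier is
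$$\min\left\{1/\tau,\ \mu/\langle\xi,\zeta\rangle,\ \sqrt{\mu/g(\zeta)}\right\}, \tag{3.1}$$
where terms with zero denominator are omitted.

A *round* with a vector $B>0$ solves, for each $j$, the LP
$$\max\Big\{\zeta_j:\ (\zeta,\tau)\in\mathcal C,\quad \tau+\sum_l\zeta_l/B_l=1\Big\}. \tag{3.2}$$
An optimal vertex spans an extreme ray of $\mathcal C$. We store an admissible multiple of it that is at least half of the largest one.

Let $M$ be the componentwise maximum of $\xi$ and all stored vectors $\zeta$. After a first round with $B=e$, strict feasibility gives $0<M\le Kc$. For each $j$, choose among $\xi$ and the points $(1-\tau)\xi+\zeta$ one whose $j$th coordinate is at least $M_j$. The average $\bar\xi\in\mathcal F$ of these $2n$ points satisfies
$$M/(2n)\le\bar\xi\le2M. \tag{3.3}$$

Define
$$\rho_j=\max\{1,\mu/(M_jM_{j'})\},\qquad\rho=\max_j\rho_j.$$
As long as $\rho>K^{40}$, perform another round with $M_j\sqrt{\rho_j}\le B_j\le2M_j\sqrt{\rho_j}$. We claim that the new value of $\rho$ is at most $\rho^{3/4}$.

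Put $t=\mu/\sqrt\rho$, $\omega=\max(\bar x\bar s,te)$ and $\eta=\xi(\omega)$. Let coordinate $j$ belong to pair $i$. Since $\|\omega-\bar x\bar s\|_1\le nt\le n\omega_i$, Lemma 2.1(b) gives $\eta_j\bar\xi_{j'}\le K\omega_i/8$. Also
$$\omega_i\le\max\{4M_jM_{j'},t\}\le4M_jM_{j'}\sqrt{\rho_j}.$$
With (3.3), this yields $\eta_j\le nKB_j\le K^2B_j$. Normalizing $(\eta,1)$ shows that the value of (3.2) is at least $\eta_j/(1+2nK^2)$.

We have $\xi\le B$ and $B_jB_{j'}\le4K^2\mu$. Hence every feasible point of (3.2) becomes admissible after division by $4K^2$. The updated vector $M^+$ therefore satisfies
$$M_j^+\ge\frac{\eta_j}{8K^2(1+2nK^2)}\ge K^{-5}\eta_j.$$
Since $\eta_j\eta_{j'}\ge t$, we obtain $\rho^+\le K^{10}\sqrt\rho\le\rho^{3/4}$, as claimed.

Take $D=(Q,R,a,\xi,\mu)$. An extreme ray of $\mathcal C$, normalized by $e^T\zeta+\tau=1$, is a vertex of a polytope determined by $D$. By (3.1), its largest admissible multiple has regular coordinates. Every value $\rho>K^{40}$ is therefore within a factor $4$ of a regular number, however many rounds preceded it. Lemma 2.7, applied to the numbers $\log\rho$ in reverse order, shows that there are $O(\Theta)$ rounds.

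At termination, the entries of $\bar x\bar s$ lie in $[K^{-42}\mu,K^3\mu]$. Starting from $\bar\xi$, apply Lemma 2.6 to the targets $\max(\bar x\bar s,te)$, with $t$ increasing from $\min\bar x\bar s$ to $\max\bar x\bar s$. Then apply it to the targets $te$, ending at $t=\mu$. ∎

### 3.2. Reaching the end of the central path

From any $\zeta\in\mathcal F$, one LP produces a vertex $\xi\le2n\zeta$ of $\mathcal F$. It minimizes $\sum_{\zeta_j>0}\xi_j/\zeta_j$ over the face on which $\xi_j=0$ whenever $\zeta_j=0$. We call this *rounding* $\zeta$. It increases the gap by a factor of at most $4n^2$.

The following algorithm maintains an upper bound $U$ on all solutions. It also maintains a set $Z$ containing, from each pair, the coordinate whose bound has recently fallen more.

**Zero-Weight Algorithm**

Choose a vertex $\xi^0$ of $\mathcal F$ and a set $Z$ containing one coordinate from each pair. Put $U^{-1}=\infty$. For $k=0,1,\dots$:

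1. Set $\mu_k=g(\xi^k)$. If $\mu_k=0$, return $\xi^k$.
2. Use Theorem 3.1 to find $z^k$ close to $\mu_ke$. Set $U^k=\min(U^{k-1},Kz^k)$.
3. If $k$ is a positive multiple of $16$, redefine $Z$ by choosing from each pair a coordinate with the larger ratio $U_j^{k-16}/U_j^k$.
4. Use Lemma 2.6 to find a point close to $K^{-11}\mu_ke$, and round it.
5. Solve the following LP, and round its optimal $\zeta$:
$$t_k=\min\{t:\ \zeta\in\mathcal F,\ \ \zeta\le U^k,\ \ \zeta_j\le tU_j^k\ \ (j\in Z)\}.$$
6. Let $\xi^{k+1}$ be whichever of the two vertices has the smaller gap.

THEOREM 3.2. *The Zero-Weight Algorithm returns a vertex of $\mathcal F$ with $xs=0$ after $O(n\Theta^2)$ iterations. It uses $O(n^2\Theta^3)$ LPs and $O((1+\kappa)n^{3/2}\Theta^2\log K)$ Newton steps.*

*Proof.* By (F2) and rounding, some vertex $\xi^*$ has zero gap. Step 4 ensures that $\mu_{k+1}\le5n^3K^{-11}\mu_k\le K^{-8}\mu_k$.

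Put $c^k=\xi(\mu_ke)$. Applying (2.5) at iterations $0,\dots,k$ gives $\xi^*\le U^k$ and $c^k\le U^k$. Since $U^k\le Kz^k$,
$$\mu_k\le U_j^kU_{j'}^k\le\tfrac54K^2\mu_k,\qquad c^k\le U^k\le K^3c^k. \tag{3.4}$$
Define
$$h_j^k=\log(U_j^k/\xi_j^*)\in[0,\infty].$$
These numbers are nonincreasing in $k$. Testing the LP of step 5 at $\xi^*$, and then using (3.4), we get
$$t_k\le\exp\Big(-\min_{j\in Z}h_j^k\Big),\qquad \mu_{k+1}\le5n^3K^2t_k\mu_k\le K^5t_k\mu_k. \tag{3.5}$$

Let phase $p$ consist of iterations $16p,\dots,16p+15$. If $\mu_{16p+16}>0$, its *advance* is
$$\Delta_p=\log(\mu_{16p}/\mu_{16p+16})\ge128\log K.$$
By (3.4), during this phase the logarithms of the two bounds in each pair decrease by at least $\Delta_p-3\log K$ in total. Since $h_j^{16p+16}\ge0$, the set $Z$ used in phase $p+1$ satisfies
$$h_j^{16p}\ge\Delta_p/3\qquad(j\in Z). \tag{3.6}$$

Consider the indices $p$ with $\mu_{16p+32}>0$. Call $p$ *exceptional* if some $j$ with $\xi_j^*>0$ has
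$$h_j^{16p}\ge\Delta_p/3,\qquad h_j^{16p+32}\le\tfrac12h_j^{16p}. \tag{3.7}$$
If $p$ is not exceptional, then (3.6) gives $h_j^k\ge\Delta_p/6$ for all $j\in Z$ throughout phase $p+1$. By (3.5), every iteration of that phase decreases $\log\mu_k$ by at least $\Delta_p/6-5\log K\ge\Delta_p/8$. Thus
$$\Delta_{p+1}\ge2\Delta_p. \tag{3.8}$$

We now use Lemma 2.7 twice, with $D=(Q,R,a)$.

First, $\exp\Delta_p$ is the ratio of the gaps of two vertices, so it is regular. By (3.8), a run of consecutive nonexceptional indices has length $O(\Theta)$.

Second, fix $j$ with $\xi_j^*>0$. The number $c_j^k/\xi_j^*$ is regular, because $\mu_k$ is the gap of a vertex. By (3.4), its logarithm differs from $h_j^k$ by at most $3\log K$. Take the indices $p$ of one parity that satisfy (3.7) for this $j$. Along them, $h_j^{16p}$ is at least $42\log K$, and it falls by a factor of at least $2$ from one index to the next. Hence there are $O(\Theta)$ such indices.

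There are therefore $O(n\Theta)$ exceptional indices and $O(n\Theta^2)$ phases. The remaining bounds follow from Theorem 3.1 and Lemma 2.6. ∎

## 4. An algorithm for arbitrary weights

### 4.1. The algorithm

By Proposition 2.3 we may assume strict feasibility. Order the pairs so that $w_1\ge\dots\ge w_p>0$ and the remaining weights are zero.

The measure $\sigma$ compares all residuals with the smallest positive weight. Meeting a large weight to that standard would take a number of steps depending on the ratio of the weights. We avoid this by accepting the products attained at one stage as exact targets for the next.

**Weight Insertion Algorithm**

Given $0<\varepsilon\le1/2$, find $\xi\in\mathcal F$ with $xs=0$ by Theorem 3.2. For $k=1,\dots,p$:

1. Set $\mu=K^{-4}w_k$ and
$$\omega=(x_1s_1,\dots,x_{k-1}s_{k-1},w_k,0,\dots,0).$$
2. Form the tangent flat with $H=\{1,\dots,k-1\}$, $(\bar x_i,\bar s_i)=(x_i,s_i)$ and $b_i=2\omega_i$. In this flat, apply Theorem 3.1 to $\xi$ and $\mu$, and lift the result to $\mathcal A$.
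3. Take one Newton step toward $(\omega_1,\dots,\omega_{k-1},\mu,\dots,\mu)$.
4. Follow the targets $(\omega_1,\dots,\omega_{k-1},t,\dots,t)$ from $t=\mu$ to $t=w_k$. If $k<n$, then follow $(\omega_1,\dots,\omega_k,t,\dots,t)$ back to $t=\mu$.
5. Take $\lceil\log_2\log_2(2n/\varepsilon)\rceil$ generalized Newton steps toward $\omega$, each computed by Theorem 3.2. Call the result $\xi$.

### 4.2. The computational complexity of the algorithm

THEOREM 4.1. *Let (2.1) be sufficient, with a given upper bound $\kappa$ on its handicap. Let $w\ge0$, $0<\varepsilon\le1/2$ and $\Lambda=\log\log(4n/\varepsilon)$. One can decide whether (2.1) is solvable and, if it is, compute $[x;s]\in\mathcal F$ with*
$$|x_is_i-w_i|\le\varepsilon w_i\qquad(i=1,\dots,n),$$
*using $O(n^3\Theta^3\Lambda)$ LPs and $O((1+\kappa)n^{5/2}\Theta^2\Lambda\log K)$ Newton steps. Here $\Theta=O(n^5\log(2n))$ and $K=64n(1+\kappa)$. The remaining work is $\mathrm{poly}(n)$ operations per LP or Newton step.*

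*Proof.* After applying Proposition 2.3, we show by induction that stage $k$ ends with $\xi\in\mathcal F$ and
$$|x_is_i-w_i|\le k\varepsilon w_i/n\quad(i\le k),\qquad x_is_i=0\quad(i>k). \tag{4.1}$$
This holds for $k=0$. At the start of stage $k$, the induction hypothesis gives $w_i/2\le\omega_i\le3w_i/2$ for $i\le k$.

The current point belongs to the tangent flat of step 2 and has zero gap there. By Lemma 2.4, Theorem 3.1 applies. Let $\tilde\xi$ be the lifted result, and put $[u;v]=\tilde\xi-\xi$.

On $H$ we have $u_iv_i\le0$ and $\tilde x_i\tilde s_i=\omega_i+u_iv_i$. Outside $H$, (2.3) gives $u_iv_i\le5\mu/4$. Hence
$$\sum_{i\in H}|\tilde x_i\tilde s_i-\omega_i|\le\tfrac54(1+4\kappa)n\mu\le K\mu/4<w_k/2.$$
The products on $H$ are thus positive. Since $s_i\tilde x_i+x_i\tilde s_i=2\omega_i>0$, so are their factors.

For the target of step 3, the pairs in $H$ contribute at most $(K\mu/4)^2/(w_k/2)=\mu/(8K^2)$ to $\Psi$. Therefore
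$$\sigma^2\le\frac1{16}+\frac{\gamma^2}{8K^2}\le\frac14,$$
and step 3 produces a point close to its target.

Both paths in step 4 satisfy the hypotheses of Lemma 2.6, because $\omega_i\ge w_k/2$ for $i\le k$. They require $O((1+\kappa)\sqrt n\log K)$ Newton steps. If $k=n$, the resulting point is close to $\omega$. If $k<n$, its value of $\Psi$ for the target $\omega$ is at most $5n\mu$. Then $\sigma^2\le10n\gamma^2K^{-4}\le1/16$, so it is again close to $\omega$.

By Lemma 2.5, step 5 ends with $\sigma\le\varepsilon/(2n)$ and with zero products for $i>k$. Thus $|x_is_i-\omega_i|\le\varepsilon w_i/n$ for $i\le k$, which proves (4.1).

The cost is dominated by $O(n\Lambda)$ applications of Theorem 3.2. ∎

As in [18], the handicap need not be known. One can run the algorithm with $\kappa=1,2,4,\dots$ and check each output. A run is abandoned if it meets an undefined step or exceeds its budget. The solvability test does not use $\kappa$. This multiplies the number of LPs by $O(\log(2+\kappa))$ and the number of Newton steps by a constant.

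The next statement is the only one that depends on [24]. We use the result that a rational LP can be solved with a number of arithmetic operations polynomial in its dimensions. An optimal solution is converted to an optimal vertex by Gaussian elimination.

COROLLARY 4.2. *With a strongly polynomial LP algorithm such as that of [24], the task of Theorem 4.1 for rational data takes*
$$(1+\kappa)\log(2+\kappa)\,\mathrm{poly}(n)\log\log(4/\varepsilon)$$
*operations in total.*

For example, the optimality conditions of
$$\min\Big\{c^Tx-\sum_{w_i>0}w_i\log x_i:\ Ax=b,\ x\ge0\Big\} \tag{4.2}$$
form a wCP with $s=c-A^Ty$ and $\kappa=0$ [4, 17]. The corollary therefore covers all weighted analytic centers and all Eisenberg–Gale programs with explicit linear constraints. For a market, the output is an exact equilibrium for budgets that are each within a factor $1\pm\varepsilon$ of the given ones.

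### 4.3. Exact solutions

Solutions of a wCP are usually irrational, so an exact algorithm needs a further operation. Given a $P_*(\kappa)$ flat, a target $\omega>0$ and a point close to $\omega$, the *limit operation* returns $\xi(\omega)$. This is the limit of the ordinary Newton iteration from that point. Indeed, the residuals converge quadratically by Lemma 2.5, the iterates are bounded by Lemma 2.1(a), and the solution is unique.

THEOREM 4.3. *Let (2.1) be solvable and sufficient, with a given upper bound $\kappa$ on its handicap. An exact solution can be computed with $O(n\Theta)$ limit operations on minors of its flat, $\mathrm{poly}(n)$ LPs, and $(1+\kappa)\log(2+\kappa)\,\mathrm{poly}(n)$ other operations.*

*Proof.* We modify step 5 so that every stage reaches its target $\omega$ exactly. Let $H=\{1,\dots,k\}$. Two generalized Newton steps give a point $\xi\in\mathcal F$ that has zero products outside $H$ and $\sigma\le1/256$. While $\sigma>0$, repeat the following three steps.

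- Form a set $J$ by choosing a zero coordinate of $\xi$ from each pair outside $H$.
- Apply the limit operation in $\mathcal A/J$ to the projection of $\xi$. This gives $\bar x,\bar s>0$ with $\bar x\bar s=\omega_H$.
- Apply Theorem 3.2 to the tangent flat defined by $\bar x,\bar s$ and $b=2\omega_H$. Replace $\xi$ by the lifted vertex $\xi^+$.

We first estimate the new residual. On $H$, put
$$r=xs-\omega,\qquad u=x-\bar x,\qquad v=s-\bar s,\qquad f=\bar su+\bar xv=r-uv.$$
By (2.3), $u_iv_i\le r_i^2/\omega_i$. Lemma 2.2 then gives $\|uv\|_1\le2\gamma\Psi$, and therefore
$$\sum_{i\in H}f_i^2/\omega_i\le2\Psi+8\gamma^2\Psi^2/\omega_{\min}\le4\Psi.$$

Let $[\hat u;\hat v]=\xi^+-\xi$. On $H$ we have $\bar s\hat u+\bar x\hat v=-f$, so $\hat u_i\hat v_i\le f_i^2/(4\omega_i)$. Outside $H$ these products are nonpositive. Hence $\|\hat u\hat v\|_1\le2\gamma\Psi$.

The new residual on $H$ is $r^+=(u+\hat u)(v+\hat v)$, and
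$$|r_i^+|\le\frac{(\bar s_iu_i)^2+(\bar x_iv_i)^2+(\bar s_i\hat u_i)^2+(\bar x_i\hat v_i)^2}{\omega_i}=\frac{2f_i^2}{\omega_i}-2u_iv_i-2\hat u_i\hat v_i.$$
Thus $\|r^+\|_1\le16\gamma\Psi<\omega_{\min}$. The tangent equations now imply $\xi^+\in\mathcal F$, and
$$\sigma^+\le16\sigma^2\le\sigma^{3/2}. \tag{4.3}$$

It remains to show that $\sigma$ becomes zero. Take $D=(Q,R,a,\omega,\gamma)$. In $\{\xi\in\mathcal A:\xi_J=0\}$, set further coordinates in $J'$ to zero so that the projection onto $\mathcal A/J$ becomes bijective. The resulting affine space is described by $2n-k$ independent equations chosen among $Qx+Rs=a$ and $\xi_j=0$. Append the $k$ equations $x_is_i=\omega_i$, $i\in H$. By §2.1 applied to the minor, the Jacobian of this system is nonsingular at the lift of $[\bar x;\bar s]$.

Hence $\bar x$ and $\bar s$ have regular coordinates. So does the vertex $\xi^+$, and $(\sigma^+)^{-2}$ is regular unless $\sigma^+=0$. By (4.3) and Lemma 2.7, the loop stops after $O(\Theta)$ repetitions. ∎

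COROLLARY 4.4. *Suppose that (4.2) has an optimal solution, every column of $A$ has at most two nonzeros, and every column with $w_i>0$ has at most one. Then (4.2) can be solved exactly with polynomially many operations, LPs with real data, and extractions of a real root of a univariate polynomial of degree at most $n$. The count depends only on the dimensions of $A$.*

*Proof.* We implement the limit operation. In a minor used above, the retained columns have positive weight. Every other column belongs either to a set $B$, on which $s_i=0$, or to a set on which $x_i=0$.

Each equation of $A_B^Ty=0$ involves at most two unknowns. Its solution space therefore has a basis $y^1,\dots,y^q$ with disjoint supports. Write the solutions of $A_B^Ty=c_B$ as $y^0+\sum_lt_ly^l$.

Each retained $s_i$ is either constant or equal to $\alpha_i-\beta_it_l$ for a single $l$, where $\beta_i=A_i^Ty^l\ne0$. Eliminating $x_B$ from $Ax=b$ and substituting $x_i=\omega_i/s_i$ leaves the independent equations
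$$\sum_i\frac{\beta_i\omega_i}{\alpha_i-\beta_it_l}=b^Ty^l,$$
each sum running over the columns attached to $l$. A nonempty sum is strictly increasing on the interval where its denominators are positive. Thus $t_l$ is the unique root in that interval of a polynomial of degree at most $n$. ∎

The linear Fisher market with transaction costs [7] has this form. An allocation variable occurs in the row of its good and in the row of its buyer, and its cost is the transaction cost. A weighted utility variable occurs only in the row of its buyer.

### 4.4. Two necessary features

PROPOSITION 4.5. *Consider the monotone problem $x=s\ge0$, $xs=w$, with $n=1$, and algorithms with finitely many rational constants.*

*(a) Without rough square roots, no bounded number of operations achieves $|xs-w|\le w/2$ for all $w>0$.*

*(b) If rough square roots are powers of two, achieving $|xs-2|\le2\varepsilon$ for $w=2$ takes $\Omega(\log\log(1/\varepsilon))$ operations when $\varepsilon$ is used only in comparisons.*

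*Proof.* (a) For all large $w$, a bounded computation follows the same branch, so its output is a fixed rational function of $w$. The square of a rational function cannot remain between $w/2$ and $3w/2$ as $w\to\infty$.

(b) After $T$ operations, every computed number has numerator and denominator at most $2^{2^{O(T)}}$. A rational $x$ with denominator $q$ satisfies $|x^2-2|\ge q^{-2}$. ∎

LPs of bounded size change neither conclusion, since they can be solved with a bounded number of operations.

## 5. Conclusions

A sufficient linear wCP can be solved to componentwise relative accuracy with a number of LPs and Newton steps that depends only on its dimension, its handicap and the accuracy. Since LP is the special case $w=0$ of (4.2), weighted problems of bounded handicap are equivalent to linear programming in this sense. With a local limit operation, the reduction gives exact solutions.

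The results have clear limits. They count unit-cost operations, and we have not shown that intermediate numbers have polynomial length. Theorem 4.1 controls the products $x_is_i$ and does not bound the distance to the exact solution. The powers of $n$ are large, mainly because of Lemma 2.7. Finally, the work is nearly linear in $\kappa$, so the complexity of sufficient problems with unrestricted handicap is not settled here.

## REFERENCES

[1] S. Abhyankar. On the valuations centered in a local domain. *Amer. J. Math.*, 78:321–348, 1956.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. In *Proc. FOCS*, 2022.

[4] K. M. Anstreicher. Interior-point algorithms for a generalization of linear programming and weighted centring. *Optim. Methods Softw.*, 27:605–612, 2012.

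[5] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[6] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. Rationality and strongly polynomial solvability of Eisenberg–Gale markets with two agents. *SIAM J. Discrete Math.*, 24:1117–1136, 2010.

[7] S. Chakraborty, N. R. Devanur, and C. Karande. Market equilibrium with transaction costs. In *Proc. WINE*, 2010.

[8] B. Cui, H. Li, and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.

[9] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073, 2026.

[10] M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

[11] S.-M. Guu and R. W. Cottle. On a subclass of $P_0$. *Linear Algebra Appl.*, 223/224:325–335, 1995.

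[12] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial. Primal-dual target-following algorithms for linear programming. *Ann. Oper. Res.*, 62:197–231, 1996.

[13] N. H. Josephy. Newton's method for generalized equations. Technical report, Mathematics Research Center, University of Wisconsin, 1979.

[14] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Comput. Sci. 538, Springer, 1991.

[15] H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[16] J. B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In *Proc. STOC*, 2010.

[17] F. A. Potra. Weighted complementarity problems—a new paradigm for computing equilibria. *SIAM J. Optim.*, 22:1634–1654, 2012.

[18] F. A. Potra. Sufficient weighted complementarity problems. *Comput. Optim. Appl.*, 64:467–488, 2016. Numbering refers to the preprint.

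[19] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proc. FOCS*, 1992.

[20] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.*, 34:250–256, 1986.

[21] H. Väliaho. $P_*$-matrices are just sufficient. *Linear Algebra Appl.*, 239:103–108, 1996.

[22] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74:79–120, 1996.

[23] L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.*, 45:1729–1761, 2016.

[24] *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*. Preprint, arXiv:2612.15390, 2026.
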